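# Sparse orthogonal reservoirs are polynomially conditioned

Claude

*Autonomous unpublished manuscript*

**Keywords:** Echo State Networks, Givens rotations, Krylov matrices, sparse random matrices

This article determines when a reservoir built from a random permutation of $N$ neurons and $t\ge N$ random Givens rotations stores its last $N$ inputs in a recoverable way. For a single input connection there is a dichotomy. With probability $e^{-2t/N}+o(1)$, the Krylov matrix of the reservoir is singular. With probability $1-e^{-2t/N}+o(1)$, its condition number is at most $N^C$, where $C$ is an absolute constant. Such reservoirs are therefore within a polynomial factor of the optimal design, even with a bounded average number of connections per neuron. The proof also gives polynomial lower bounds for all eigenvalue gaps and all eigenvector entries.

## 1. Introduction

A linear Echo State Network (ESN) with reservoir matrix $W$ and input weights $w$ encodes its recent inputs through the Krylov matrix

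$$M(W,w):=(w\,|\,Ww\,|\dots|\,W^{N-1}w).$$

Strauß et al. (2012) related the sensitivity of training to the condition number of $M$. They also introduced *sparse and orthogonal reservoir matrices* (SORMs), which arise from a random permutation matrix by multiplication with Givens rotations. To control $M$, however, they passed to special reservoirs with prescribed eigenvalues and matching input weights.

For the SORM itself they report only a measurement. At $N=50$, their Table 2 gives condition numbers of the state correlation matrix of about $12$ for a chain of neurons, $1.6\cdot10^3$ for a SORM, and $2.5\cdot10^{13}$ for a standard random reservoir. The SORM occasionally loses rank.

This raises a question: how many rotations does a SORM need before $M$ becomes regular, and how well conditioned is $M$ then? Orthogonality does not settle the matter. A permutation with two cycles has a double eigenvalue, so $M$ is singular for every $w$. Moreover, a product of $O(N)$ rotations is far from a uniformly random orthogonal matrix.

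We show that asymptotically the only obstruction is a cycle of the permutation which no rotation touches. In its absence, $M$ is polynomially conditioned, whichever neuron receives the input.

Section 2 fixes the setting and the benchmark. Section 3 describes the model and related work. Section 4 derives the main theorem from three lemmas, which are proved in the appendix. Section 5 lists open points.

## 2. Linear Echo State Networks

We consider the update $x(n)=Wx(n-1)+w\,u(n)$ with scalar input. The last $N$ inputs contribute $M\,(u(n),\dots,u(n-N+1))^T$ to the state. Hence $\operatorname{cond}M=\|M\|\|M^{-1}\|$ is the worst amplification of relative errors when they are recovered from this contribution.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the unit vectors. The letter $C$ denotes constants which may change from line to line. We assume that $N$ is large, and *w.h.p.* means with probability tending to $1$ as $N\to\infty$.

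The following elementary bound is our benchmark.

**Lemma 1.** If $W$ has singular values $\sigma_1\ge\dots\ge\sigma_N$, then $\operatorname{cond}M(W,w)\ge(\sigma_1\cdots\sigma_{N-1})^{-1}$ for every $w\neq0$.

*Proof.* Let $M$ be regular. In the basis obtained by orthonormalizing its columns, $W$ is a Hessenberg matrix. The distance of the last column of $M$ from the span of the others is $\|w\|$ times the product of the subdiagonal entries. This product is a minor of order $N-1$, so it is at most $\sigma_1\cdots\sigma_{N-1}$. Finally, $\|M\|\ge\|w\|$. $\square$

Thus $\|W\|\le\rho\le1$ implies $\operatorname{cond}M\ge\rho^{1-N}$. The ChainOfNeurons of Strauß et al. (2012), which is $\rho$ times a shift with $w=e_1$, attains this value. If a fixed fraction of the singular values lies below $(1-c)\rho$ for some fixed $c>0$, an exponential factor is lost.

## 3. Construction

### 3.1. Random SORMs

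The original algorithm leaves the choice of the rotations open and stops at a target density. We choose them uniformly and prescribe their number.

**Definition 2.** Let $\pi$ be a uniform permutation of $\{1,\dots,N\}$, and let $Pe_i=e_{\pi(i)}$. For $v=1,\dots,t$, choose a uniform pair $\{h_v,k_v\}$, called the *plane*, and a uniform angle $\varphi_v$. All choices are independent. Let $G_v$ act on the coordinates $h_v,k_v$ by the $2\times2$ rotation $R_v$ with angle $\varphi_v$, and as the identity elsewhere. The *random SORM* is

$$W=PG_t\cdots G_1 .$$

Multiplying some of the rotations from the left gives the same distribution, because $GP=P(P^TGP)$.

A neuron is *idle* if it belongs to no plane. Let $\mathcal I$ be the event that some cycle of $\pi$ consists of idle neurons.

**Lemma 3.** Let $t\ge1$. Then $\mathbb P(\mathcal I)=(1-2/N)^t$, and on $\mathcal I$ every $M(W,e_i)$ is singular. The expected number of nonzero entries of $W$ is at most $Ne^{2t/N}$.

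*Proof.* Given $u$ idle neurons, reveal $\pi$ on them one at a time. At each step exactly one available value closes a cycle. So no idle cycle occurs with probability $\prod_{k=0}^{u-1}(1-\frac1{N-k})=1-u/N$, and $\mathbb Eu/N=(1-2/N)^t$. An idle cycle splits $\mathbb R^N$ into two proper invariant coordinate subspaces, which gives singularity. Lastly, a rotation enlarges a support of size $s$ by at most one, and does so with probability at most $2s/N$. $\square$

### 3.2. The network of wires

We picture $W$ as $N$ wires running from time $0$ to time $t$ and closed up by $\pi$. A *place* is a pair $p=(i,v)$ with $1\le i\le N$ and $0\le v\le t$. The value of $x\in\mathbb C^N$ at $p$ is

$$x[p]:=(G_v\cdots G_1x)_i .$$

Rotation $v$ has the *in-legs* $(h_v,v-1),(k_v,v-1)$ and the *out-legs* $(h_v,v),(k_v,v)$. The *amplitude* of $x$ at $v$ is the norm of its two values on the in-legs, or equivalently on the out-legs.

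A *path* consists of the following moves, each allowed in both directions:

- from $(i,v-1)$ to $(i,v)$, if $i\notin\{h_v,k_v\}$;
- from $(i,t)$ to $(\pi(i),0)$;
- between any two legs of one rotation.

Its *length* is the number of moves of the third kind. By taking shortcuts, we always assume that a path repeats no place and no rotation.

Now fix $|z|<1$. Let signals travel forward through the network, with a factor $z$ for each passage through $\pi$. Cutting a wire creates a sink and a source. *Switching off* a rotation replaces $R_v$ by $0$, so that its in-legs become sinks and its out-legs become sources. Prescribed source values determine a unique stationary signal, because one full round is a strict contraction. A linear map from source values to sink values obtained in this way is called a *transfer matrix*.

Suppose that each rotation other than $v$ is on or off. Let $W$ and $W'$ denote the matrices with $v$ on and off, respectively. With $E=(e_{h_v}|e_{k_v})$ we have

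$$W=W'+XR_vY,\qquad X=PG_t\cdots G_{v+1}E,\qquad Y=E^TG_{v-1}\cdots G_1 .$$

The transfer matrix from the out-legs of $v$ to its in-legs is the *return matrix*

$$A_v(z)=zY(I-zW')^{-1}X .$$

It does not depend on $\varphi_v$.

**Lemma 4.** Every transfer matrix has norm at most $1$. Moreover, $\|A_v(z)\|\le|z|$ and

$$\det(I-zW)=\det(I-zW')\,\bigl(1-\operatorname{tr}(R_vA_v)+\det A_v\bigr).\tag{1}$$

If all other rotations are on, $|z|=1$ and $I-zW'$ is regular, then $A_v(z)$ is unitary.

*Proof.* Follow the squared norm of the stationary signal through one round. Rotations that are on preserve it, sources add to it, sinks subtract from it, and the factor $z$ does not increase it. So the sinks receive at most what the sources supply, with equality if $|z|=1$. Since $A_v(0)=0$, the Schwarz lemma gives $\|A_v\|\le|z|$. The last factor in (1) equals $\det(I-R_vA_v)$, so (1) is the matrix determinant lemma. $\square$

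### 3.3. Related publications

The memory capacity of a linear ESN equals the rank of $M$ (Gonon et al. (2020)). Ballarin et al. (2024) point out that the rank is almost surely full for independent continuously distributed weights, and they trace contrary measurements to ill-conditioning. White et al. (2004) and Couillet et al. (2016) analyze memory and prediction under noise for dense orthogonal reservoirs.

For real symmetric $W$, the condition number of $M$ is always exponential (Beckermann (2000)). Shah and Urschel (2026) determine exponential rates for Vandermonde matrices from logarithmic potentials. Like them, we use the classical link to Lagrange polynomials. A polynomial bound, however, requires the logarithm of the characteristic polynomial up to an error $O(\log N)$, even very close to the spectrum.

Regularity of $M$ for dense random graphs was proved by O'Rourke and Touri (2016). Lopatto and Luh (2021) bound eigenvalue gaps and eigenvector entries polynomially from below for sparse symmetric matrices with independent entries and at least $\log^{7+\nu}N$ nonzero entries per row. A SORM has dependent entries and may have bounded average degree. I know of no earlier bound on its Krylov condition number, its smallest gap or its smallest eigenvector entry.

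Several ideas below have precedents. The rotations form Kac's random walk, and return matrices are standard in scattering on graphs (Kottos and Smilansky (2000)). Bourgade et al. (2008) factor the characteristic polynomial of a Haar matrix into independent terms; we use dependent factors in a carefully chosen order. Fractional moments of resolvents go back to Aizenman and Molchanov (1993). Lemma 12 plays the role of the estimate of Minami (1996), although the eigenvalues are not monotone in the angles. See Imbrie and Mavi (2016) for this difficulty in another model.

## 4. Estimation of the condition number

From now on, $W$ is the random SORM, $t=t(N)\ge N$ is arbitrary, and $D(z):=\det(I-zW)$.

**Theorem 5.** There is an absolute constant $C$ such that w.h.p. either $\mathcal I$ occurs or all of the following hold.

(a) The eigenvalues of $W$ are simple and have mutual distances at least $N^{-C}$.

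(b) Every entry of every unit eigenvector has modulus at least $N^{-C}$.

(c) $\operatorname{cond}M(W,e_i)\le N^C$ for all $i$.

The first of the three lemmas controls the characteristic polynomial.

**Lemma 6.** For every integer $a\ge2$ there is a constant $C_a$ such that w.h.p. either $\mathcal I$ occurs or

$$N^{-C_a}\le|D(z)|\le N^{C_a}\qquad\text{for all }|z|=1-N^{-a}.$$

The second describes the geometry of the network.

**Lemma 7.** There is a constant $C_0$ such that w.h.p. either $\mathcal I$ occurs or any two places at time $0$ are joined by a path of length at most $C_0\log N$.

The third uses only the randomness of the angles. Call an eigenvalue $\lambda$ *$\delta$-isolated* if no eigenvalue $\mu$ satisfies $\delta^{216}<|\mu-\lambda|\le\delta$. This definition still allows a tight cluster around $\lambda$.

**Lemma 8.** Fix $\pi$ and planes for which the paths of Lemma 7 exist, and let $0<\delta\le1/N$. With probability at least $1-N^C\delta^{1/5}$, every $\delta$-isolated eigenvalue is simple, is farther than $\delta$ from all other eigenvalues, and has a unit eigenvector whose entries all have modulus at least $\delta^{24}$. The constant $C$ depends only on $C_0$.

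*Proof of Theorem 5.* We work outside $\mathcal I$ and discard finitely many events of probability $o(1)$.

First we bound the size of clusters. A polynomial of degree $N$ satisfies $\max_{|z|=r'}|D|\le(r'/r)^N\max_{|z|=r}|D|$ for $r'>r$. So Lemma 6 with $a=2$ gives

$$|D(z)|\le e^3N^{C_2}\qquad\text{for }|z|\le1+1/N.\tag{2}$$

Let $\lambda$ be an eigenvalue. Apply Jensen's formula on the disc of radius $1/N$ around $(1-N^{-2})\bar\lambda$. Each eigenvalue within $N^{-2}$ of $\lambda$ gives a zero within $2N^{-2}$ of the center. Their number is therefore at most $(2C_2\log N+3)/\log(N/2)$, which is bounded by a constant integer $d$.

Choose $\delta_0=N^{-a_0}$, with an integer $a_0\ge2$ so large that the failure probability in Lemma 8 tends to zero. Put $\delta_{j+1}=\delta_j^{216}$. For each $\lambda$, one of the $d$ annuli $\delta_{j+1}<|\mu-\lambda|\le\delta_j$, $0\le j<d$, contains no eigenvalue. Lemmas 7 and 8 now give (a) and (b) with the bound $\delta_d=:N^{-a}$.

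Let $\chi$ be the characteristic polynomial of $W$, and let $z=(1-N^{-a-1})\bar\lambda$. By (a), $|1-z\mu|\le(1+1/N)|\lambda-\mu|$ for all eigenvalues $\mu\ne\lambda$. Another application of Lemma 6 yields

$$|\chi'(\lambda)|\ge|D(z)|/3\ge N^{-C}.$$

Let $c$ be the coefficient vector of $\chi(\zeta)/(\zeta-\lambda)$. By (2) and Horner's scheme, $\|c\|\le N^C$. If $x$ is a unit eigenvector for $\lambda$, then $M(W,w)c=\chi'(\lambda)(x^*w)\,x$. The eigenvectors form an orthonormal basis and $\|M\|\le\sqrt N\|w\|$. Hence, for every $w\ne0$,

$$\operatorname{cond}M(W,w)\le\frac{N^C\|w\|}{\min_x|x^*w|},\tag{3}$$

where $x$ runs over this basis. Together with (b), this proves (c). $\square$

**Corollary 9.** There is an absolute constant $C$ such that for $t\ge N$:

(a) $M(W,e_1)$ is singular with probability $e^{-2t/N}+o(1)$. It has condition number at most $N^C$ with probability $1-e^{-2t/N}+o(1)$.

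(b) Let $t/N\to\infty$. Connect the input to any nonempty set of neurons, with independent weights from a fixed distribution of bounded density and finite variance. If the set and the weights are independent of $W$, then w.h.p.

$$\rho^{1-N}\le\operatorname{cond}M(\rho W,w)\le N^C\rho^{1-N}\qquad\text{for all }0<\rho\le1 .$$

*Proof.* Part (a) follows from Lemma 3 and Theorem 5. For (b), condition on $W$ and on all weights but one. If the entries of $x$ have modulus at least $N^{-a}$, then $|x^*w|\le N^{-a-2}$ confines the remaining weight to an interval of length $2N^{-2}$. Take a union bound over the eigenvectors, note that $\|w\|\le N$ w.h.p., and apply (3). Finally use $M(\rho W,w)=M(W,w)\operatorname{diag}(1,\rho,\dots,\rho^{N-1})$ and Lemma 1. $\square$

**Remark 10.** A power of $N$ is unavoidable in (b). Let $w$ be a standard Gaussian vector and let $W$ be any orthogonal matrix with simple spectrum. For the at least $N/2-1$ eigenvalues in the upper half plane, the numbers $|x^*w|^2$ are independent standard exponential variables. W.h.p. one of them is at most $(\log N)/N$. Since $\|x^*M\|=\sqrt N|x^*w|$ and $\|M\|\ge\|w\|$, we get $\operatorname{cond}M\ge\frac12\sqrt{N/\log N}$ w.h.p.

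## 5. Conclusions and outlook

For linear activation, the results give the following picture of the SORM.

- With a single input connection, $M$ is regular w.h.p. if and only if $t/N\to\infty$. The same condition already gives polynomial conditioning.
- For $d\ge e^2$, about $\frac12N\log d$ rotations create on average at most $d$ connections per neuron. The failure probability is then $1/d+o(1)$.
- The obstruction is visible in the permutation and the planes, so it can be tested in time $O(N+t)$.

Three points remain open.

**The exponent.** The constant $C$ produced by the proof is very large and gives no useful bound at practical sizes. Remark 10 shows that $C\ge1/2$ for Gaussian input weights.

**Fewer rotations.** The proof uses a giant component in the graph of planes. I expect the dichotomy to hold for $t\ge cN$ with any $c>0$.

**Other inputs and activations.** For deterministic dense input weights, (3) reduces the problem to lower bounds on $|x^*w|$. Nonlinear activation functions are not covered.

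## A. Appendix

We use three known facts about the multigraph on $N$ vertices with $(c/2+o(1))N$ independent uniform edges.

- **(G1)** For $c=1.6$, w.h.p. there are at least $0.6N$ vertices with pairwise distances $O(\log N)$ (Erdős and Rényi (1960); Chung and Lu (2001)).
- **(G2)** For $c=1.6$, there is $\beta>0$ such that w.h.p. a component with at least $0.6N$ vertices remains after the deletion of any $\beta N$ edges (Bollobás et al. (2007), Section 3.2).
- **(G3)** For $c=0.8$ and every $\beta>0$, there is $g$ such that w.h.p. at most $\beta N$ edges lie in components with more than $g$ edges (Erdős and Rényi (1960)).

These facts are usually stated for $G(N,c/N)$, whose giant component at $c=1.6$ has about $0.64N$ vertices. The three properties are monotone, so they carry over by a slight change of $c$. Throughout, $n:=\lfloor0.4N\rfloor$.

**Lemma 11.** Let $F\ne0$ be a trigonometric polynomial of degree at most one in each of $\ell$ independent uniform angles. Let $m$ be the largest modulus of a Fourier coefficient, and let $\|F\|_2=(\mathbb E|F|^2)^{1/2}$. Then

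$$\mathbb E|F|^{-1/4}\le C^\ell m^{-1/4},\qquad\sup|F|\le3^\ell\|F\|_2,\qquad\mathbb P(|F|\le\delta\|F\|_2)\le C^\ell\delta^{1/4}.$$

*Proof.* For $\ell=1$, put $\zeta=e^{i\varphi}$ and write $\zeta F=c(\alpha_1\zeta+\beta_1)(\alpha_2\zeta+\beta_2)$ with $\max(|\alpha_j|,|\beta_j|)=1$. Then $m\le2|c|$ and $\mathbb E|\alpha_j\zeta+\beta_j|^{-1/2}\le C$. The Cauchy–Schwarz inequality gives the first bound. For larger $\ell$, integrate one angle at a time, keeping the coefficient polynomial that contains the largest coefficient. The other two bounds follow from $m\le\|F\|_2\le\sup|F|\le3^\ell m$ and Markov's inequality. $\square$

***Proof of Lemma 6.*** Fix $z$ with $|z|=1-N^{-a}$. Outside $\mathcal I$, the matrix with all rotations off is nilpotent. Switching the rotations on one by one and using (1), we obtain

$$D(z)=\prod_v\Delta_v,\qquad\Delta_v=1-\operatorname{tr}(R_vA_v)+\det A_v ,$$

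where $A_v$ is the return matrix at the moment when $v$ is switched on. Call $v$ *critical* if $|\det A_v|>1/2$. Let $K$ be the number of critical rotations, and let $\Lambda=\sum_v\|A_v\|_F^2$. We construct an order in which $K=O(1)$ and $\Lambda=O(\log N)$ with very high probability.

*Step 1: the core.* An *early block* is the set of rotations in a component of the graph of the planes $1,\dots,n$. A *late block* is defined in the same way for the planes $n+1,\dots,2n$. By (G2) and (G3), there is a constant $g$ such that w.h.p. some blocks with at most $g$ rotations each form a connected graph on at least $0.6N$ wires. We call their union the *core*, and we condition on planes for which it exists.

Let $U_1$ and $U_2$ be the sets of wires of the early and late core blocks. Late core blocks are disjoint, have at most $g+1$ wires, and each of them meets $U_1$. Thus $|U_1|\ge0.6N/(g+2)$.

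Call two rotations *adjacent* if they are consecutive on a wire. Each block is connected under adjacency. An early and a late block with a common wire contain adjacent rotations. By removing leaves from spanning trees, we can therefore order the core, block after block, so that every rotation except the last is adjacent to one that comes later in this order.

We first switch on the rotations outside the core, by decreasing index. Then we switch on the core in the order just chosen. If $v$ is adjacent to a rotation that is still off, then $A_v$ has a zero row or column. So the core contains at most one critical rotation.

*Step 2: revealing the links.* Insert an independent uniform permutation $\pi'$ of the wires directly after time $2n$. The distribution of the network does not change, since moving $\pi'$ to the end only relabels the later planes and replaces $\pi$ by $\pi\pi'$.

At the start, reveal $\pi'$ outside $U_2$. Then reveal $\pi^{-1}(i)$ for each wire that starts at $(i,0)$ and reaches time $t$ without meeting a rotation. This decides $\mathcal I$, and we assume that it does not occur. The remaining links are revealed as follows.

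- Before switching on a rotation outside the core, or starting a core block, reveal $\pi^{-1}(i)$ for the wires $i$ whose first rotation is that rotation or lies in that block.
- For a late core block, next reveal $\pi'$ on its wires.

An angle is revealed when its rotation is switched on. Every unrevealed link leads into, or comes out of, a rotation that is off. We may therefore regard these links as cut, and the transfer matrices of the cut network are known. The unrevealed parts of $\pi$ and $\pi'$ remain independent uniform bijections.

*Step 3: rotations outside the core.* When such a rotation $v$ is treated, all rotations of smaller index are off. So a row of $A_v$ vanishes unless its in-leg is fed by one of the links just revealed.

Let $m$ be the number of unrevealed links of $\pi$ before this step. The links into $U_1$ are among them, so $m\ge|U_1|$. Let $T$ be the transfer matrix from the out-legs of $v$ to these $m$ links. By Lemma 4, $\|T\|_F^2\le2$. Each newly revealed link contributes to $A_v$ a uniformly sampled row of $zT$, without replacement.

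Each such link thus adds at most $2/m$ to $\Lambda$ in conditional mean. In total this is at most $2N/|U_1|=O(1)$.

For $v$ to be critical, two rows must be sampled and both must have norm greater than $1/2$. The matrix $T$ has fewer than $8$ such rows, so the conditional probability is $O(N^{-2})$. At most $N/2$ steps sample two rows. Allowing for the last rotation of the core, we get

$$\mathbb E\,N^K\le N\,(1+O(1/N))^{N/2}=O(N).\tag{4}$$

*Step 4: core blocks.* Consider a block with $b\le g+1$ wires. Let $\mathcal A$ be the transfer matrix from its $b$ outputs to its $b$ inputs through the rest of the network.

For an early block, $\mathcal A$ consists of $b$ uniformly sampled rows of a known $m\times b$ contraction, where $m$ counts the unrevealed links of $\pi$. For a late block, it consists of $b$ uniformly sampled columns of a known $b\times m$ contraction, where $m$ counts those of $\pi'$. In both cases the conditional mean of $\|\mathcal A\|_F^2$ is at most $b^2/m$, and $m$ then decreases by $b$. The sum of these bounds over all blocks is at most $2(g+1)\sum_{k\le N}1/k$.

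Let $v$ belong to the block. A signal can return to $v$ only by leaving the block. If $\|\mathcal A\|_F\le1/2$, then

$$A_v=T_3\,\mathcal A\,(I-T_2\mathcal A)^{-1}T_1 ,$$

where the contractions $T_1,T_2,T_3$ describe propagation inside the block. This gives $\|A_v\|_F\le2\|\mathcal A\|_F$. Otherwise we use $\|A_v\|_F^2\le2$. In either case $\|A_v\|_F^2\le8\|\mathcal A\|_F^2$.

Counting each block as one step, $\Lambda$ is a sum of increments in $[0,2g]$ whose conditional means always add up to at most $C\log N$. Since $e^y\le1+2y$ on $[0,1]$, we obtain

$$\mathbb E\exp(\Lambda/2g)\le N^C.\tag{5}$$

*Step 5: the angles.* Now condition on both permutations as well. If $v$ is not critical, then

$$\mathbb E_{\varphi_v}|\Delta_v|^{\pm1/4}\le\exp(C\|A_v\|_F^2).$$

For $\|A_v\|_F\le1/10$, this follows by Taylor expansion, because $\operatorname{tr}(R_vA_v)$ has mean zero. Otherwise it follows from $|\Delta_v|\le4$ and Lemma 11, because the constant coefficient $1+\det A_v$ has modulus at least $1/2$. Consequently, for both signs,

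$$\mathbb E\Bigl[e^{-C\Lambda}\prod_{v\text{ not critical}}|\Delta_v|^{\pm1/4}\Bigr]\le1.\tag{6}$$

Critical factors satisfy $N^{-2a}\le|\Delta_v|\le4$, since $\|A_v\|\le|z|$. Markov's inequality applied to (4), (5) and (6) now gives $\bigl|\log|D(z)|\bigr|\le C_a\log N$, except with conditional probability $O(N^{-a-2})$.

Apply this at $N^{a+1}$ equally spaced points of the circle. The existence of the core and the event $\mathcal I$ do not depend on $z$. On the circle we have $|\frac{d}{dz}\log D|\le N^{a+1}$, so the bound extends to all its points after enlarging $C_a$. $\square$

***Proof of Lemma 7.*** Divide the rotations into consecutive *windows* of $2n$. Consider the first $k_0=\min(\lfloor t/2n\rfloor,\lceil10\log N\rceil)$ windows. Call a window *good* if its graph contains a set as in (G1). In that case choose one such set uniformly and call it the *hub*. W.h.p. the first window and at least half of the $k_0$ windows are good.

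Given which windows are good, the hubs are independent and their distributions are invariant under relabeling. Let $B$ be the set of wires in no hub. Then $|B|\le0.4N$, and

$$\mathbb P(r\text{ given wires lie in }B)\le0.4^{\,rk_0/2}.\tag{7}$$

In the graph of one window, the expected number of paths with $\ell$ vertices is at most $N2^\ell$. Given such a path, the number of further planes of the window that meet it is binomial with mean at most $2\ell$. By Chernoff's bound, w.h.p. all these paths with $\ell=O(\log N)$, in all $k_0$ windows, meet $O(\log N)$ planes. So within its window, any two wires of a hub are joined by a network path of length $O(\log N)$. Likewise, w.h.p. every wire meets $O(\log N)$ rotations of index at most $2n(k_0+1)$.

Call a wire $i$ *near* if $(i,0)$ has distance $O(\log N)$ from the places of the first hub at time $0$. A wire in any hub is near: follow it to the window of that hub, cross to a wire which also lies in the first hub, and follow that wire back. Such a wire exists because both hubs contain more than $N/2$ wires.

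If $k_0=\lceil10\log N\rceil$, then $B$ is empty w.h.p. by (7), and we are done. Otherwise $t\le2Nk_0=O(N\log N)$. Put $r=\lceil10(\log N)/k_0\rceil$. The permutation is independent of the planes. So by Chernoff's bound and (7), w.h.p. the following holds for every $i$: the wires $i,\pi(i),\dots,\pi^{r-1}(i)$ meet $O(\log N)$ rotations in total, and if they are distinct, they do not all lie in $B$.

Let $Z$ be the union of the cycles contained in $B$. It follows that every wire outside $Z$ is near, and that each cycle in $Z$ meets $O(\log N)$ rotations.

Now condition on the planes and hubs instead. Two given wires of $B$ lie in $Z$ only if some $\pi$-invariant subset of $B$ contains both. This has probability at most

$$\sum_{k\ge2}\binom{|B|-2}{k-2}\Big/\binom Nk\le\sum_{k\ge2}\frac{k^2\,0.4^{k-2}}{N(N-1)}=O(N^{-2}).$$

Hence w.h.p. no plane has both wires in $Z$. Outside $\mathcal I$, each cycle in $Z$ then meets a rotation whose other wire is near. So all wires are near. $\square$

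Two more lemmas prepare the proof of Lemma 8. In both, $\pi$ and the planes are fixed. A unit vector $x$ is *$\varepsilon$-sharp* if $\|(W-\lambda)x\|\le\varepsilon$ for some $|\lambda|=1$. The first lemma excludes an abrupt decay of such a vector at a single rotation.

**Lemma 12.** Fix all angles except $\varphi_v$, and let $0<\kappa<1/2$. With probability at least $1-C\kappa$, every $\kappa^8$-sharp vector which has modulus at most $\kappa^4$ on some leg of $v$ has amplitude at most $2\kappa$ at $v$.

*Proof.* Put $\varepsilon=\kappa^8$ and treat the four legs separately. For an out-leg, conjugate $W$ by $G_v\cdots G_1$. For an in-leg, conjugate by $G_{v-1}\cdots G_1$ and then transpose, which preserves sharpness. After renumbering the coordinates, we may assume that $W=GO$. Here $O$ is a fixed orthogonal matrix, and $G$ acts on the coordinates $1,2$ by a uniform rotation $R$. We must bound the probability that some $\varepsilon$-sharp $x$ has $|x_1|\ge\kappa$ and $|x_2|\le\sqrt\varepsilon$.

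Let $E=(e_1|e_2)$ and $W'=(I-EE^T)O$. As in Lemma 4, $A(z)=zE^TO(I-zW')^{-1}E$ is an analytic contraction on the unit disc. It does not depend on $R$, and $A(0)=0$. Put

$$u=(I-zW')^{-1}Ee_1,\qquad f=e_1-RA(z)e_1\in\mathbb C^2 .$$

Then $E^Tu=e_1$ and $(I-zW)u=Ef$. From $\|u-Ef\|=|z|\,\|u\|$ we get

$$(1-|z|^2)\|u\|^2+\|f\|^2=2\operatorname{Re}f_1.\tag{8}$$

Suppose that $x$ exists. Let $z=(1-\varepsilon)e^{i\theta}$ with $|\theta+\arg\lambda|\le\varepsilon$. Then $\|(I-zW)^*x\|\le3\varepsilon$, and so $|x^*Ef|\le3\varepsilon\|u\|$. With (8), this gives

$$\kappa|f_1|\le3\varepsilon\|u\|+\sqrt\varepsilon\,|f_2|\le4\sqrt{2\varepsilon|f_1|}.$$

Therefore, on an arc of angles $\theta$ of length $2\varepsilon$,

$$|f_1|\le\tau\quad\text{and}\quad\|f\|^2\le2\tau,\qquad\text{where }\tau:=32\kappa^6.\tag{9}$$

We bound the measure of all pairs $(\theta,R)$ satisfying (9). The function $\psi=(Ae_1)^T(Ae_1)$ is analytic and does not depend on $R$. It satisfies $|\psi|\le1$ and $\psi(0)=0$. Since $R^TR=I$, we also have $\psi=1-2f_1+f^Tf$. So (9) implies $|1-\psi|\le4\tau$.

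The positive harmonic function $\operatorname{Re}\frac{4\tau}{4\tau+1-\psi}$ has mean at most $4\tau$ on the circle $|z|=1-\varepsilon$. It is at least $1/4$ wherever $|1-\psi|\le4\tau$. Hence $\theta$ lies in a set of measure $O(\tau)$ that does not depend on $R$.

For each $\theta$, the condition $\|R^Te_1-Ae_1\|=\|f\|\le\sqrt{2\tau}$ has probability $O(\sqrt\tau)$. By Fubini's theorem, $x$ exists with probability $O(\tau^{3/2}/\varepsilon)=O(\kappa)$. $\square$

The second lemma compares resolvent entries along a path.

**Lemma 13.** Let $p$ and $q$ be joined by a path of length $\ell$, and fix all angles outside this path. Fix $|z|=1$ and an index $s$. The probability that $u=(I-zW)^{-1}e_s$ exists and satisfies

$$|u[q]|>\delta^{-1}(1+|u[p]|)\tag{10}$$

is at most $C^{\ell+1}\delta^{1/4}$.

*Proof.* For each place $p'$ put $F_{p'}=(\operatorname{adj}(I-zW)e_s)[p']$. Then $F_{p'}=D\,u[p']$ whenever $D=D(z)\ne0$.

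Consider one rotation $v$, with all other angles fixed. Use the notation of Lemma 4 and put $D_0=\det(I-zW')$. Suppose first that $D_0\ne0$, and set

$$b=Y(I-zW')^{-1}e_s,\qquad c=\operatorname{adj}(A_v)\,b .$$

The vector $\xi=Yu$ of values on the in-legs satisfies $\xi=b+A_vR_v\xi$. For $2\times2$ matrices, $\operatorname{adj}(I-A_vR_v)=I-R_v^T\operatorname{adj}A_v$. Thus

$$D\xi=D_0(b-R_v^Tc),\qquad DR_v\xi=D_0(R_vb-c).\tag{11}$$

Every value $u[p']$ is an affine function of $R_v\xi$, with coefficients that do not depend on $\varphi_v$. By (1) and (11), $D$ and all $F_{p'}$ therefore have degree at most one in $\varphi_v$.

Since $A_v$ is unitary, $\|c\|=\|b\|$. By (11), the means of $|F_{p'}|^2$ over $\varphi_v$ on the four legs are

$$|D_0|^2\bigl(|b_j|^2+\tfrac12\|b\|^2\bigr)\quad\text{and}\quad|D_0|^2\bigl(|c_j|^2+\tfrac12\|b\|^2\bigr),\qquad j=1,2 .$$

They differ by a factor of at most $3$. This comparison and the degree bound extend by continuity to the finitely many $z$ with $D_0=0$.

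Now take $L^2$ norms over the $\ell$ angles of the path. A move along a wire does not change $F$. A move through $\pi$ multiplies it by $z^{\pm1}$, except that the link into $(s,0)$ also adds a term of modulus $|D|$. This link is crossed at most once. Hence

$$\|F_q\|_2\le3^{\ell/2}\bigl(\|F_p\|_2+\|D\|_2\bigr).$$

By the second bound of Lemma 11, (10) implies $|D|+|F_p|<3^{3\ell/2}\delta\,(\|D\|_2+\|F_p\|_2)$. Apply the third bound of Lemma 11 to whichever of $D$ and $F_p$ has the larger norm. $\square$

***Proof of Lemma 8.*** Fix a path of length at most $C_0\log N$ from $(1,0)$ to each place at time $0$. Let $V$ be the set of rotations on these paths. Let $\mathcal E$ consist of their legs and all places at time $0$, so that $|\mathcal E|\le N^2$. For each pair of places in $\mathcal E$, fix a connecting path of length at most $L:=2C_0\log N+2$ whose rotations lie in $V$. Put

$$\kappa=\delta^3,\qquad\gamma=\kappa^9,\qquad\varepsilon=\gamma^8=\delta^{216}.$$

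We assume the conclusion of Lemma 12 for all $v\in V$, with both parameters $\kappa$ and $\gamma$. This fails with probability $O(N^2\kappa)$.

Let $\lambda$ be $\delta$-isolated. Let $\Pi$ be the spectral projection for the eigenvalues within $\varepsilon$ of $\lambda$. Unit vectors in its range are $\varepsilon$-sharp; let $\alpha_v$ be their largest amplitude at $v$. Define row vectors $r_p$ by $r_px=(\Pi x)[p]$.

We have $\|W\Pi-\lambda\Pi\|\le\varepsilon$, and a path passes through $\pi$ at most $N$ times. So if $p$ and $q$ are joined by a path of length zero, then

$$\|r_q-\omega r_p\|\le N\varepsilon\quad\text{for some }|\omega|=1.\tag{12}$$

Steps 1 to 3 show that, except with probability $N^C\delta^{1/5}$,

$$\|r_p\|\ge\kappa^8\quad\text{for all }p\in\mathcal E\text{ and all }\delta\text{-isolated }\lambda.\tag{13}$$

*Step 1: a path of small amplitudes.* Suppose that $\|r_p\|<\kappa^8$. Some row $r_{(i,0)}$ of $\Pi$ has norm at least $N^{-1/2}$. By (12), the path from $p$ to $(i,0)$ contains a rotation with $\alpha_v>\kappa^4/2$. Let $v$ be the first one. The path enters $v$ at a leg whose row has norm at most $\kappa^4/2+N\varepsilon\le\kappa^4$. Lemma 12 therefore gives $\alpha_v\le2\kappa$.

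Let $S$ be the set of rotations on the path up to and including $v$. Choose an integer power $\alpha$ of $2$ with $\alpha/2<\alpha_v\le\alpha$. Then $\kappa^4/2<\alpha<4\kappa$, and all amplitudes on $S$ are at most $\alpha$. There are a leg $q$ of $v$ and an index $s$ with

$$|r_qe_s|\ge\alpha/(3\sqrt N).$$

The data $(p,i,v,q,s,\alpha)$ take at most $N^C\log(1/\delta)$ values. We fix them and bound the probability of this situation. Put $\eta=16L\alpha^2$, so that $\kappa^8\le\eta\le\delta/4$.

*Step 2: the angles outside $S$ locate $\lambda$.* Let $W_S$ be the matrix with $S$ switched off, and put

$$\Theta=\bigl\{\theta:\ \|(I-(1-\eta)e^{i\theta}W_S)^{-1}\|\ge1/(4\eta)\bigr\}.$$

This set does not depend on the angles in $S$. By Parseval's identity, the mean over $\theta$ of the squared Frobenius norm of this inverse is at most $N/\eta$. So $\Theta$ has measure $O(N\eta)$.

Let $x$ be a unit eigenvector for $\lambda$. Put $z_0=(1-\eta)\bar\lambda$ and $y=x-\eta(I-z_0W_S)^{-1}x$. Then

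$$y=z_0\bigl(Wx-W_S(x-y)\bigr).$$

Send $x$ through the rotations of $W$, and $x-y$ through those of $W_S$. The difference starts as $y$. A rotation outside $S$ preserves its norm. A rotation in $S$ replaces two of its entries by the values of $x$ on the out-legs, which adds at most $\alpha^2$ to the squared norm. Hence $\|y\|^2\le(1-\eta)(\|y\|^2+L\alpha^2)$, and so $\|y\|\le1/4$.

It follows that the smallest singular value of $I-z_0W_S$ is at most $4\eta/3$. Thus $\Theta$ contains every $\theta$ with $|\theta+\arg\lambda|\le2\eta$.

*Step 3: the angles in $S$ are atypical.* Let $z=e^{i\theta}$ with $\eta\le\theta+\arg\lambda\le2\eta$. Then $\eta/2\le|1-z\lambda|\le2\eta$. Since $\lambda$ is $\delta$-isolated,

$$\Bigl\|(I-zW)^{-1}-\frac{\Pi}{1-z\lambda}\Bigr\|\le\max\Bigl(\frac{8\varepsilon}{\eta^2},\frac2\delta\Bigr)=\frac2\delta .$$

For $u=(I-zW)^{-1}e_s$ we obtain

$$1+|u[p]|\le\frac3\delta,\qquad|u[q]|\ge\frac{\alpha}{6\sqrt N\,\eta}-\frac2\delta\ge\frac1{384L\sqrt N\,\delta^3}-\frac2\delta>\frac3{\delta^2}.$$

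So (10) holds on an arc of length $\eta$ inside $\Theta$.

On the other hand, $p$ and $q$ are joined by a path whose rotations lie in $S$. Condition on the angles outside $S$. By Lemma 13, the set of $\theta\in\Theta$ satisfying (10) has expected measure $O(N\eta\,C^{L+1}\delta^{1/4})$. By Markov's inequality, our situation has probability at most $N^C\delta^{1/4}$. Summing over the data proves (13).

*Step 4: the cluster is a single eigenvalue.* Let $p,q$ be legs of some $v\in V$. By Lemma 12 with parameter $\gamma$, every unit vector $x$ in the range of $\Pi$ with $r_px=0$ satisfies $|r_qx|\le2\gamma$. Both rows vanish on the kernel of $\Pi$, so $r_q$ is within $2\gamma$ of the line $\mathbb Cr_p$. By (13), the lines $\mathbb Cr_p$ and $\mathbb Cr_q$ enclose an angle $O(\gamma/\kappa^8)=O(\kappa)$. By (12), the same holds for places of $\mathcal E$ joined by a path of length zero.

Adding these angles along the fixed paths, we find that all rows of $\Pi$ lie within an angle $O(L\kappa)$ of one line. Hence $\Pi$ is at distance $O(\sqrt NL\kappa)<1$ from a matrix of rank one. An orthogonal projection with this property has rank one.

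So $\lambda$ is simple, and by isolation no other eigenvalue lies within $\delta$ of it. The entries of its unit eigenvector have moduli $\|r_{(i,0)}\|\ge\kappa^8=\delta^{24}$. $\square$
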